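# Near-Minimum-Gain Pole Placement Can Require Dense Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static state feedback needs $n$ free entries to place $n$ poles arbitrarily, and $n$ entries suffice for a generic plant. We show that, in the worst case, many more are needed to keep the gain comparable to its minimum. Fix $n$ states, $m\le n$ inputs, a self-conjugate spectrum and a factor $\gamma\ge1$, and let $p=\min\{m,\lceil n/2\rceil\}$. We construct a nonempty open set of plants, each controllable from every single input, for which every real feedback that assigns the spectrum with at most $\gamma$ times the minimum Frobenius norm has at least $p(n-p+1)$ nonzero entries. Thus, for $n\ge 2m-1$, at most $m(m-1)$ of the $mn$ entries can vanish. Conversely, for every controllable plant and real spectrum, $m(m-1)/2$ entries can be set to zero while increasing the minimum gain by a factor of at most $m$. For fully actuated plants, we prove a worst-case lower bound of $\lfloor (n+1)^2/8\rfloor$ nonzero entries. The plants in the lower bounds depend on $\gamma$ and become badly scaled as $\gamma$ grows. The proofs rest on a sum-of-squares identity for lifted single-input systems.

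## I. Introduction

Static state feedback is the basic tool for prescribing the modes of a linear time-invariant system. Consider

$$\mathcal Dx=Ax+Bu,\qquad u=Fx, \tag{1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $F\in\mathbb R^{m\times n}$, where $\mathcal D$ is the time derivative or the forward shift. The Eigenvalue Assignment Problem (EAP) asks for a matrix $F$ that gives $A+BF$ a prescribed spectrum. It imposes $n$ equations on $mn$ unknowns. The remaining freedom can be spent on reducing the norm of $F$, which is the Minimum-Gain EAP (MGEAP). It can also be spent on reducing the number of nonzero entries of $F$, which we call *links*.

Katewa and Pasqualetti [1] combined these objectives by studying the MGEAP under a given sparsity pattern. They obtained optimality conditions and local algorithms, showed that arbitrary eigenvalue assignment requires at least $n$ links, and proposed the design of feasible patterns as a direction for further work. Their bound is sharp for feasibility: if one input controls the plant, then one row of $F$ places all the poles. This leaves open how many links a designer must keep so that the sparse MGEAP has a value comparable to that of the non-sparse MGEAP. We show that the worst-case answer is of order $mn$, even if the designer chooses the pattern and accepts any fixed factor of loss.

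**Related work.** Numerical methods for the non-sparse MGEAP are discussed in [2], and the conditioning of multi-input pole placement is analyzed in [3]. Sparse gains have been designed by penalizing the number of links in a quadratic control problem [4], and feedback patterns have been selected for structured systems in [5], [6]. See [7] for a recent survey. In contrast, we bound the number of links of *every* pole-placing feedback whose gain is near the minimum.

Counting parameters is also the starting point for static output feedback. A generic real plant is arbitrarily pole assignable when the number of gains exceeds $n$ [8]. Obstructions specific to real feedback are known when the number of gains equals $n$ [9]–[11]. Our obstruction is also a real phenomenon, but it persists with quadratically many gains. It concerns feedback of bounded norm, and so it is compatible with [8]. For spectrally arbitrary zero patterns, which are related to the case $A=0$, $B=I_n$, at most $2n$ entries are needed [12]. To our knowledge, no superlinear lower bound was known for the problem studied here. Our bounds do not rely on complexity assumptions, unlike the limitations that follow from the hardness results in [1], [13].

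We use several known ideas. These are the lifting of a system over several time steps [14], contour integration of the logarithm of the return difference as in Bode's integral [15], the freedom in the upper triangular part of a Schur form [16], and volume sampling [17].

**Contribution.** We make three contributions.

First, for every self-conjugate spectrum, we construct a plant whose small isospectral feedback perturbations are bounded in terms of a triangular corner of the feedback matrix. As a consequence, $m(m+1)/2$ sparsity constraints can isolate a real solution of the EAP, however large $n$ is.

Second, we prove that a plant-independent bound on the loss in gain requires at least $p(n-p+1)$ links, where $m\le n$ and $p=\min\{m,\lceil n/2\rceil\}$. For $n\ge2m-1$, this number is $mn-m(m-1)$, and the bound holds even when each input drives its own state. A quadratic bound holds for $B=I_n$.

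Third, we show that, for a real spectrum, $m(m-1)/2$ links can always be removed at the cost of a factor of at most $m$. For real spectra and $n\ge2m-1$, this determines the number of removable links within a factor of two. For instance, with two inputs and $n\ge3$, removing one suitably chosen link costs at most a factor $\sqrt2$, whereas removing the best three can be arbitrarily costly.

**Paper organization.** Section II formulates the problem. Section III constructs the rigid plant. Section IV proves the lower and upper bounds. Section V discusses isolated solutions of the sparse EAP and gives an example. Section VI contains concluding remarks.

## II. Problem formulation

### A. Mathematical notation and preliminary properties

Rows, columns and canonical vectors $e_l$ are indexed **from zero**. We write $\|\cdot\|$ for the Frobenius norm, $\mathrm i$ for the imaginary unit, and $J$ for a matrix of ones whose size is clear from the context. We need the following standard facts.

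- **P.1** $\det(I-XY)=\det(I-YX)$.
- **P.2** For a small complex square matrix $X$, $\log\det(I-X)=-\operatorname{tr}X-\frac12\operatorname{tr}X^2+O(\|X\|^3)$.
- **P.3** If a positively oriented simple closed contour $\Gamma$ encloses the spectrum of $C$, then $\frac1{2\pi\mathrm i}\oint_\Gamma x^l(xI-C)^{-1}dx=C^l$ for all integers $l\ge0$.
- **P.4** If a single-input pair $(A,b)$ is controllable, then exactly one row $f$ gives $A+bf$ a prescribed real characteristic polynomial. By Ackermann's formula [18], $f$ is a smooth function of $(A,b)$ on the open set of controllable pairs. For fixed $b\neq0$, the matrices $A$ with $(A,b)$ controllable are dense.
- **P.5** Let $Q$ and $N$ be quadratic forms on a finite-dimensional real space, with $N\ge0$. If $Q(v)>0$ whenever $v\ne0$ and $N(v)=0$, then $Q+KN$ is positive definite for some $K>0$ [19].

### B. MGEAP with a link budget

Throughout, $1\le m\le n$. The desired spectrum $\mathcal S=\{\lambda_1,\dots,\lambda_n\}$ is a multiset closed under conjugation, and $\chi(s)=\prod_r(s-\lambda_r)$. The set of solutions of the EAP is

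$$\mathcal F(A,B)=\{F\in\mathbb R^{m\times n}:\det(sI-A-BF)=\chi(s)\}.$$

Define

$$g(A,B)=\min_{F\in\mathcal F(A,B)}\|F\|,\qquad g_k(A,B)=\min_{\substack{F\in\mathcal F(A,B)\\ F\text{ has at most }k\text{ links}}}\|F\|,$$

where a minimum over the empty set is $+\infty$. Thus, $g$ is the minimum non-sparse gain, and $g_k$ is the minimum gain over all patterns with $k$ links.

**Definition 1 (Link threshold).** The number $k^*(n,m,\mathcal S)$ is the least $k$ for which there is a finite $\gamma$ such that $g_k(A,B)\le\gamma\, g(A,B)$ for all controllable plants with $n$ states and $m$ inputs.

**Remark 1 (Conventions).** The factor $\gamma$ may depend arbitrarily on $n$, $m$ and $\mathcal S$. Hence, $k^*$ does not depend on the choice of matrix norm. For distinct eigenvalues, our assignment constraint is the one in [1]. For repeated eigenvalues, we allow any Jordan structure. $\square$

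Replacing $(A,\mathcal S)$ by $(A+\sigma I,\mathcal S+\sigma)$, with $\sigma$ real, leaves $\mathcal F$ and controllability unchanged. In all constructions we therefore assume, without loss of generality, that $\operatorname{Re}\lambda_r>0$ for every $r$. Shifting back gives the results for arbitrary spectra, including stable ones.

## III. A rigid eigenvalue assignment problem

In this section, $p$ is any integer with $1\le p\le n$. We construct a plant with $p$ inputs and spectrum $\mathcal S$, and study the small feedback matrices that preserve this spectrum.

### A. The lifted plant

Let $\xi_r$ be the principal $p$-th root of $\lambda_r$. These roots lie in the convex sector

$$\Omega=\{x\in\mathbb C\setminus\{0\}:|\arg x|<\pi/(2p)\},$$

and $q(x)=\prod_r(x-\xi_r)$ is a real polynomial. Let $C$ be the companion matrix that represents multiplication by $x$ modulo $q$ in the basis $1,x,\dots,x^{n-1}$. Then $C$ is invertible and $C^le_0=e_l$ for $0\le l<n$. Define

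$$A_0=C^p,\qquad b_a=C^{p-1+a}e_0\quad(0\le a<n),\qquad B_0=[\,b_0\ \cdots\ b_{p-1}\,]. \tag{2}$$

Up to the order of the inputs, $(A_0,B_0)$ is the $p$-step lifting of the single-input system $(C,b_0)$.

**Lemma 1 (Spectrum and controllability).** *The characteristic polynomial of $A_0$ is $\chi$, and $(A_0,b_0)$ is controllable.*

*Proof.* The eigenvalues of $C^p$ are $\xi_r^p=\lambda_r$, with multiplicities. Let $h$ be a nonzero polynomial with $h(A_0)b_0=0$. Since $C$ is invertible, $h(C^p)e_0=0$, and so $q(x)$ divides $h(x^p)$. On $\Omega$, the map $x\mapsto x^p$ is injective and has nonzero derivative. Therefore $h$ vanishes at each $\lambda_r$ to at least its multiplicity in $\mathcal S$, and $\deg h\ge n$. Hence $b_0,A_0b_0,\dots,A_0^{n-1}b_0$ are independent. ∎

### B. A sum-of-squares identity

Fix a smooth, positively oriented simple closed contour $\Gamma\subset\Omega$ that encloses all the $\xi_r$. For $\Delta\in\mathbb R^{p\times n}$, define

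$$H(x)=\Delta(x^pI-A_0)^{-1}B_0,\qquad \varphi(x)=\Delta(xI-C)^{-1}e_0,\qquad \Psi(y,x)=\sum_{a=0}^{p-1}y^a\varphi_a(x).$$

These rational functions depend linearly on $\Delta$ and have no poles for $x\in\Gamma$. Further, let

$$\mathcal L(h)=\operatorname{Re}\Big[\frac{p}{2\pi\mathrm i}\oint_\Gamma h(x)\,dx\Big],\qquad \tau(\Delta)=\sum_{a=0}^{p-1}\Delta_{aa},\qquad Q(\Delta)=-\tfrac12\mathcal L(\operatorname{tr}H^2).$$

Note that $Q$ is a real quadratic form. Finally, let $\Delta_-$ be the strictly lower triangular part of $\Delta$, which consists of the entries $\Delta_{al}$ with $l<a$.

**Lemma 2 (First- and second-order identities).**

*(i) For every $\Delta$, $\mathcal L(\operatorname{tr}H)=\tau(\Delta)$.*

*(ii) Let $\zeta_j=e^{\mathrm i\pi j/p}$. If $\Delta_-=0$ and $\operatorname{tr}H=0$ on $\Gamma$, then*

$$Q(\Delta)=\frac1{2\pi p}\sum_{j=1}^{p-1}\sin\Big(\frac{\pi j}{p}\Big)\int_{-\infty}^{\infty}\big|\Psi(\zeta_jt,\bar\zeta_jt)\big|^2\,dt, \tag{3}$$

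*and $Q(\Delta)>0$ unless $\Delta=0$.*

*Proof.* (i) Let $\omega=e^{2\pi\mathrm i/p}$. For $x\ne0$ and $0\le l<p$, partial fractions in $z$ give

$$\frac{z^{p-1+l}}{x^p-z^p}=\frac1p\sum_{j=0}^{p-1}\frac{(\omega^jx)^l}{\omega^jx-z}-\begin{cases}0,&l=0,\\ z^{l-1},&l\ge1.\end{cases}$$

Substitute $z=C$, and multiply by $\Delta$ on the left and $e_0$ on the right. This yields $H=G-D$, where

$$G_{al}(x)=\frac1p\sum_{j=0}^{p-1}(\omega^jx)^l\varphi_a(\omega^jx),\qquad D_{a0}=0,\qquad D_{al}=\Delta_{a,l-1}\quad(l\ge1). \tag{4}$$

For $1\le j<p$, the sectors $\omega^j\Omega$ and $\Omega$ are disjoint, so $\varphi(\omega^jx)$ is holomorphic for $x\in\Omega$. Only the term $j=0$ contributes to the integral of $G$ over $\Gamma$. By P.3,

$$\mathcal L(G_{al})=(\Delta C^le_0)_a=\Delta_{al},\qquad 0\le a,l<p. \tag{5}$$

Since $D$ does not depend on $x$, statement (i) follows.

(ii) The assumption $\Delta_-=0$ has two consequences. First, $D$ is strictly upper triangular. Thus $\operatorname{tr}D=\operatorname{tr}D^2=0$ and, by (5),

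$$\mathcal L(\operatorname{tr}GD)=\sum_{l>a}\Delta_{la}D_{al}=0.$$

It follows that $\operatorname{tr}H=\operatorname{tr}G$ and $Q(\Delta)=-\frac12\mathcal L(\operatorname{tr}G^2)$. Second, the expansion at infinity

$$\varphi_a(x)=\sum_{l=0}^{n-1}\Delta_{al}x^{-l-1}+O(|x|^{-n-1}) \tag{6}$$

shows that $\varphi_a(x)=O(|x|^{-a-1})$. Hence,

$$\Psi(y,x)=O(|x|^{-1})\quad\text{as }|y|=|x|\to\infty. \tag{7}$$

From (4), we have

$$\operatorname{tr}G=\frac1p\sum_{j=0}^{p-1}\Psi(\omega^jx,\omega^jx),\qquad \operatorname{tr}G^2=\frac1{p^2}\sum_{j,j'=0}^{p-1}\Psi(\omega^jx,\omega^{j'}x)\,\Psi(\omega^{j'}x,\omega^jx). \tag{8}$$

The rational function $\operatorname{tr}G$ vanishes on $\Gamma$, and hence identically. Its terms with $j\ne0$ are holomorphic in $\Omega$, so $\Psi(x,x)$ is holomorphic there as well. All possible poles of $\Psi(x,x)$ lie in $\Omega$. It is therefore a polynomial, and (7) gives

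$$\Psi(x,x)\equiv0. \tag{9}$$

In the second sum in (8), the terms with $j\ne0$ and $j'\ne0$ are holomorphic in $\Omega$, and the term $j=j'=0$ vanishes by (9). Consequently,

$$Q(\Delta)=-\frac1p\sum_{j=1}^{p-1}\operatorname{Re}\Big[\frac1{2\pi\mathrm i}\oint_\Gamma\Psi(\omega^jx,x)\Psi(x,\omega^jx)\,dx\Big]. \tag{10}$$

In the $j$-th integral, substitute $x=\bar\zeta_jt$. Since $\omega^j=\zeta_j^2$, the integral becomes

$$\bar\zeta_j\oint_{\zeta_j\Gamma}R_j(t)\,dt,\qquad R_j(t)=\Psi(\zeta_jt,\bar\zeta_jt)\,\Psi(\bar\zeta_jt,\zeta_jt).$$

The possible poles of $R_j$ are $\zeta_j\xi_r$ and $\bar\zeta_j\xi_r$. The sector $\zeta_j\Omega$ lies in the open upper half-plane, and $\bar\zeta_j\Omega$ lies in the open lower half-plane. Thus $\zeta_j\Gamma$ encloses exactly the poles in the upper half-plane. By (7), $R_j(t)=O(|t|^{-2})$, so the residue theorem allows us to replace $\zeta_j\Gamma$ by the real line.

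Because $\Psi$ has real coefficients, $R_j(t)=|\Psi(\zeta_jt,\bar\zeta_jt)|^2$ for real $t$. Moreover,

$$\operatorname{Re}\frac{\bar\zeta_j}{2\pi\mathrm i}=-\frac{\sin(\pi j/p)}{2\pi}.$$

Substituting in (10) proves (3).

All the sines in (3) are positive. If $Q(\Delta)=0$, then for $1\le j<p$ the rational function $\Psi(\omega^jx,x)$ vanishes on a line, and hence identically. By (9), the same holds for $j=0$. For each $x\notin\{0,\xi_1,\dots,\xi_n\}$, the polynomial $y\mapsto\Psi(y,x)$ then has $p$ distinct roots and degree less than $p$. So $\varphi\equiv0$, and (6) gives $\Delta=0$. ∎

We now pass from the second-order identity to an inequality for the nonlinear problem. The matrix $E$ below will account for additional inputs.

**Theorem 3 (Rigidity inequality).** *There exist $\rho,c,K>0$, depending only on $p$ and $\mathcal S$, with the following property. Let $\Delta\in\mathbb R^{p\times n}$ and $E\in\mathbb R^{n\times n}$ satisfy $\|\Delta\|,\|E\|\le\rho$. If $A_0+B_0\Delta+E$ has characteristic polynomial $\chi$, then*

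$$c\|\Delta\|^2\le\tau(\Delta)+K\big(\|\Delta_-\|^2+\|E\|\big). \tag{11}$$

*Proof.* Consider the nonnegative quadratic form

$$N(\Delta)=\|\Delta_-\|^2+\oint_\Gamma|\operatorname{tr}H(x)|^2\,|dx|.$$

By Lemma 2(ii) and P.5, there are $c,K_1>0$ such that

$$2c\|\Delta\|^2\le Q(\Delta)+K_1N(\Delta)\quad\text{for all }\Delta. \tag{12}$$

Now let $\Delta$ and $E$ be as in the statement, with $\rho$ small. The following estimates are uniform for $x\in\Gamma$. The function $\chi(x^p)$ is bounded away from zero on $\Gamma$, and it equals $\det(x^pI-A_0-B_0\Delta-E)$. Hence, by P.1 and Lemma 1,

$$\det(I-H(x))=\frac{\det(x^pI-A_0-B_0\Delta)}{\chi(x^p)}=1+O(\|E\|).$$

Since $H=O(\|\Delta\|)$, P.2 gives

$$\operatorname{tr}H+\tfrac12\operatorname{tr}H^2=O(\|\Delta\|^3+\|E\|). \tag{13}$$

Applying $\mathcal L$ and Lemma 2(i), we obtain

$$Q(\Delta)=\tau(\Delta)+O(\|\Delta\|^3+\|E\|).$$

Equation (13) also gives $\operatorname{tr}H=O(\|\Delta\|^2+\|E\|)$, so that

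$$N(\Delta)=\|\Delta_-\|^2+O(\|\Delta\|^4+\|E\|^2).$$

Substituting both estimates in (12) yields

$$2c\|\Delta\|^2\le\tau(\Delta)+K_1\|\Delta_-\|^2+O(\|\Delta\|^3+\|E\|).$$

For sufficiently small $\rho$, the cubic term is at most $c\|\Delta\|^2$. This proves (11). ∎

The left side of (11) involves all $pn$ entries of $\Delta$. The right side involves only the $p(p+1)/2$ entries on or below its diagonal.

## IV. Bounds on the number of links

### A. Lower bound for general plants

We scale the states and inputs of the lifted plant so that a feedback of moderate norm can only make the right side of (11) very small. We also translate the feedback, so that $\Delta=0$ corresponds to a dense matrix $F$.

**Theorem 4 (Links required for near-minimum gain).** *Let $1\le m\le n$ and $p=\min\{m,\lceil n/2\rceil\}$. For every self-conjugate $\mathcal S$ and every $\gamma\ge1$, there is a nonempty open set of plants $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ such that:*

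*(i) $(A,Be_a)$ is controllable for every input $a$, so the $n$ links of any one row can assign every self-conjugate spectrum;*

*(ii) every $F\in\mathcal F(A,B)$ with $\|F\|\le\gamma\,g(A,B)$ has at least $p(n-p+1)$ links.*

*If $n\ge2m-1$, the open set can be chosen to contain a plant with $B=[\,I_m\ \ 0\,]^{\mathsf T}$.*

*Proof.* *Step 1: Construction.* For $0<\delta\le1$, define the input and state weights

$$\alpha_a=\begin{cases}\delta^{-2},&a=0,\\1,&1\le a<p,\\ \delta^3,&p\le a<m,\end{cases}\qquad \beta_l=\begin{cases}\delta^5,&l=0,\\ \delta^3,&1\le l<p,\\ \delta,&p\le l<n.\end{cases}$$

Their products $\alpha_a\beta_l$ are as follows.

| | $l=0$ | $1\le l<p$ | $p\le l<n$ |
|---|:-:|:-:|:-:|
| $a=0$ | $\delta^3$ | $\delta$ | $\delta^{-1}$ |
| $1\le a<p$ | $\delta^5$ | $\delta^3$ | $\delta$ |
| $p\le a<m$ | $\delta^8$ | $\delta^6$ | $\delta^4$ |

Let $T=\operatorname{diag}(\beta_0,\dots,\beta_{n-1})$. With $A_0$ and $b_a$ as in (2), set

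$$B_\delta=T[\,\alpha_0b_0\ \cdots\ \alpha_{m-1}b_{m-1}\,],\qquad A_\delta=TA_0T^{-1}-B_\delta J.$$

For every $F$,

$$T^{-1}(A_\delta+B_\delta F)T=A_0+\sum_{a=0}^{m-1}b_aw_a, \tag{14}$$

where $w_a$ is the row with entries $w_{al}=\alpha_a\beta_l(F_{al}-1)$. In particular, $J\in\mathcal F(A_\delta,B_\delta)$, and so $g(A_\delta,B_\delta)\le\sqrt{mn}$.

*Step 2: Solutions of moderate norm are dense.* We show that there is $\eta>0$, independent of $\delta$, such that every $F\in\mathcal F(A_\delta,B_\delta)$ satisfying

$$\max_{a,l}|F_{al}-1|\le\eta/\delta \tag{15}$$

has at least $p(n-p+1)$ links. We take $\eta\le1$. The implied constants below are independent of $\delta$, $\eta$ and $F$.

By the table, $\|w_a\|=O(\eta)$ for $a\ge1$. The table gives no such bound for $w_0$, so we use the assignment constraint. For small $\eta$, Lemma 1 implies that the pair

$$\Big(A_0+\sum_{a\ge1}b_aw_a,\ b_0\Big)$$

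is controllable. By (14), $w_0$ is the unique row that assigns $\mathcal S$ for this pair. By P.4, this row is a smooth function of $w_1,\dots,w_{m-1}$, and it vanishes when they all vanish. Hence $\|w_0\|=O(\eta)$ as well.

Let $\Delta$ have the rows $w_0,\dots,w_{p-1}$, and let $E=\sum_{a\ge p}b_aw_a$. Then $\|\Delta\|=O(\eta)$, and the table gives

$$\|E\|=O(\eta\delta^3),\qquad\|\Delta_-\|=O(\eta\delta^2),\qquad\tau(\Delta)=\delta^3\sum_{a<p}(F_{aa}-1).$$

For small $\eta$, Theorem 3 applies. With a constant $K'$ independent of $\delta$, $\eta$ and $F$, it yields

$$c\|\Delta\|^2\le\delta^3\Big[\sum_{a<p}(F_{aa}-1)+K'\eta\Big]\le(p+K')\eta\,\delta^2. \tag{16}$$

Fix $\eta$ so small that, in addition, $(p+K')\eta\le c/4$ and $K'\eta\le1/2$.

Then $\|\Delta\|\le\delta/2$. Consider the positions

$$\{(0,l):1\le l<n\}\ \cup\ \{(a,l):1\le a<p\le l<n\}. \tag{17}$$

At each of them, $\alpha_a\beta_l\ge\delta$. Therefore $|F_{al}-1|\le1/2$, and $F_{al}\ne0$.

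The bracket in (16) must also be nonnegative, which gives $\sum_{a<p}F_{aa}\ge p-1/2>0$. So at least one diagonal entry is nonzero, and no diagonal position belongs to (17). The number of links is at least

$$(n-1)+(p-1)(n-p)+1=p(n-p+1).$$

*Step 3: An open set of plants.* Let $R=2\sqrt{mn}$, and choose $\delta$ with $\eta/\delta\ge\gamma R+1$. Let $\mathcal K$ be the compact set of matrices with norm at most $\gamma R$ and fewer than $p(n-p+1)$ links. Every member of $\mathcal K$ satisfies (15). By Step 2, none belongs to $\mathcal F(A_\delta,B_\delta)$. Compactness and continuity of the characteristic polynomial imply that $\mathcal K\cap\mathcal F(A,B)=\emptyset$ for all $(A,B)$ near $(A_\delta,B_\delta)$.

The pair $(A_\delta+B_\delta J,B_\delta e_0)$ is controllable by Lemma 1. By P.4, a small correction of row $0$ of $J$ assigns $\mathcal S$ for every nearby plant. Hence $g(A,B)<R$ near $(A_\delta,B_\delta)$, and (ii) holds in a neighborhood of this plant.

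All columns of $B_\delta$ are nonzero. By P.4, an arbitrarily small change of $A_\delta$, with $B_\delta$ fixed, achieves (i). Since (i) is an open condition, we obtain the required open set.

*Step 4: The input matrix.* If $n\ge2m-1$, then $p=m$ and $b_a=e_{m-1+a}$ for $0\le a<m$. For $m\ge2$, we have $\alpha_a\beta_{m-1+a}=\delta$ for every $a$, so

$$B_\delta=\delta\,[\,e_{m-1}\ \cdots\ e_{2m-2}\,].$$

For $m=1$, we have $B_\delta=\delta^3e_0$. Multiplying $B$ by a positive scalar rescales all members of $\mathcal F$ equally, and permuting the states permutes their columns. Both operations preserve (i), (ii) and openness. They bring $B_\delta$ to the stated form. ∎

**Remark 2 (Size of the data).** For fixed $n$, $m$ and $\mathcal S$, the entries of $A_\delta$ and $B_\delta$ are $O(\delta^{-4})$. For $k<p(n-p+1)$, Steps 1 and 2 give

$$\frac{g_k(A_\delta,B_\delta)}{g(A_\delta,B_\delta)}\ge\frac{\eta/\delta-1}{\sqrt{mn}}.$$

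Thus, a loss of a factor $\gamma$ occurs with entries of size $O(\gamma^4)$. We make no claim about the dependence of the constants on the dimensions, or about typical well-scaled plants. $\square$

### B. Lower bound for fully actuated plants

When $B=I_n$, the MGEAP asks for the matrix with spectrum $\mathcal S$ that is nearest to $A$. This is the case interpreted geometrically in [1]. Theorem 4 does not cover it, because for $m=n\ge2$ it does not prescribe the input matrix. A different scaling gives a quadratic bound here too.

**Theorem 5 (Full actuation).** *Let $n\ge2$. For every self-conjugate $\mathcal S$ and every $\gamma\ge1$, there is a nonempty open set of matrices $A\in\mathbb R^{n\times n}$ such that every $F\in\mathcal F(A,I_n)$ with $\|F\|\le\gamma\,g(A,I_n)$ has at least $\lfloor(n+1)^2/8\rfloor$ links.*

*Proof.* Let $p=\lfloor(n+2)/4\rfloor$. Then $1\le p\le n/2$, and checking the four residues of $n$ modulo $4$ gives

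$$p(n-2p+1)=\lfloor(n+1)^2/8\rfloor.$$

Define $\mathcal I=\{p-1,\dots,2p-2\}$ and $\mathcal O=\{2p-1,\dots,n-1\}$. The columns of $B_0$ in (2) are the vectors $e_j$ with $j\in\mathcal I$. For $0<\delta\le1$, let $T=\operatorname{diag}(\beta_l)$, where $\beta_l=\delta^4$ on $\mathcal I$, $\beta_l=1$ on $\mathcal O$, and $\beta_l=\delta^2$ otherwise. Set

$$A_\delta=TA_0T^{-1}-\delta^5J.$$

The feedback $\delta^5J$ assigns $\mathcal S$, so $g(A_\delta,I_n)\le n\delta^5$.

Let $F=\delta^5\tilde F\in\mathcal F(A_\delta,I_n)$, and suppose that $|\tilde F_{jl}-1|\le\eta/\delta$ for all $j,l$. We have

$$T^{-1}(A_\delta+F)T=A_0+W,\qquad W_{jl}=\delta^5\frac{\beta_l}{\beta_j}(\tilde F_{jl}-1).$$

The weight $\delta^5\beta_l/\beta_j$ equals $\delta$ on $\mathcal I\times\mathcal O$ and is at most $\delta^3$ elsewhere. Write $W=B_0\Delta+E$, where $B_0\Delta$ is the part of $W$ supported on $\mathcal I\times\mathcal O$. Then $\|\Delta\|\le n\eta$ and $\|E\|\le n\eta\delta^2$. Since $2p-1\ge p$, the first $p$ columns of $\Delta$ vanish. Hence $\tau(\Delta)=0$ and $\Delta_-=0$.

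Choose $\eta=\min\{\rho/n,\ c/(4Kn)\}$. Theorem 3 gives

$$c\|\Delta\|^2\le Kn\eta\delta^2\le c\delta^2/4.$$

Therefore $|\tilde F_{jl}-1|\le1/2$ on $\mathcal I\times\mathcal O$, and $F$ has at least $p(n-2p+1)$ links.

Finally, choose $\delta$ with $\eta/\delta\ge2\gamma n+1$, and let $R=2n\delta^5$. Every $F$ with $\|F\|\le\gamma R$ satisfies the assumed bound on $\tilde F$. The pair $(TA_0T^{-1},e_{p-1})$ is controllable by Lemma 1. The argument of Step 3 in the proof of Theorem 4 now gives the open set, with $B=I_n$ fixed and with row $p-1$ of $\delta^5J$ used for the correction. ∎

### C. Upper bound

We next show that the term of order $m^2$ in the bound $mn-m(m-1)$ cannot be removed. Define

$$d=\begin{cases}m(m-1)/2,&\text{if }\mathcal S\text{ is real},\\ \lfloor(m-1)^2/2\rfloor,&\text{otherwise}.\end{cases}$$

**Lemma 6 (Affine families of solutions).** *For every plant and every $F\in\mathcal F(A,B)$, there is a subspace $\mathcal N\subset\mathbb R^{m\times n}$ of dimension $d$ with $F+\mathcal N\subset\mathcal F(A,B)$.*

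*Proof.* Let $u_0,\dots,u_{n-1}$ be a basis in which $A+BF$ has real Schur form. Let $r_l$ be the number of columns preceding the diagonal block that contains column $l$. Thus $r_l=l$, except that $r_l=l-1$ for the second column of a $2\times2$ block. Consider the matrices $Z\in\mathbb R^{m\times n}$ such that

$$BZu_l\in\operatorname{span}\{u_j:j<r_l\},\qquad0\le l<n.$$

In this basis, $BZ$ is strictly block upper triangular. Hence $F+Z\in\mathcal F(A,B)$.

The vectors $Zu_l\in\mathbb R^m$ can be chosen independently, and the $l$-th is subject to $n-r_l$ homogeneous linear equations. These matrices therefore form a space of dimension at least

$$\sum_{l=0}^{n-1}\max\{0,\,m-n+r_l\}.$$

For a real spectrum, all blocks are $1\times1$ and the sum is $1+\dots+(m-1)$. In general, each of these $m-1$ consecutive terms decreases by at most one, and no two adjacent terms both decrease. The sum is then at least $m(m-1)/2-\lfloor m/2\rfloor=\lfloor(m-1)^2/2\rfloor$. ∎

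**Theorem 7 (Links that can always be removed).** *For every controllable plant with $m\le n$ and every self-conjugate $\mathcal S$,*

$$g_{mn-d}(A,B)\le\sqrt{d+1}\;g(A,B)\le m\,g(A,B).$$

*Proof.* The case $d=0$ is immediate. For $d\ge1$, we apply the volume sampling argument of [17]. Let $f\in\mathbb R^{mn}$ be the vectorization of a minimum-gain solution. Let the columns of $V\in\mathbb R^{mn\times d}$ be a vectorized basis of the subspace in Lemma 6. A subscript $I$ denotes restriction to the rows in $I$.

For each set $I$ of $d$ indices with $\det V_I\ne0$, the vector

$$f^I=f-VV_I^{-1}f_I$$

represents a solution of the EAP that vanishes on $I$. For $j\notin I$, the Schur complement formula gives

$$|f^I_j\det V_I|=\big|\det[\,V\ f\,]_{I\cup\{j\}}\big|.$$

Each set of $d+1$ indices arises as $I\cup\{j\}$ in at most $d+1$ ways. By the Cauchy–Binet formula,

$$\sum_I(\det V_I)^2\|f^I\|^2\le(d+1)\det\big([\,V\ f\,]^{\mathsf T}[\,V\ f\,]\big)\le(d+1)\det(V^{\mathsf T}V)\,\|f\|^2.$$

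Since $\sum_I(\det V_I)^2=\det(V^{\mathsf T}V)>0$, some $I$ satisfies $\|f^I\|^2\le(d+1)\|f\|^2$. Finally, $d+1\le m^2$. ∎

Combining the two bounds locates the threshold of Definition 1.

**Corollary 8 (Bounds on the link threshold).** *Let $m\le n$ and $p=\min\{m,\lceil n/2\rceil\}$. For every self-conjugate $\mathcal S$,*

$$\frac{mn}{4}<p(n-p+1)\le k^*(n,m,\mathcal S)\le mn-d.$$

*In particular, $k^*/(mn)\to1$ as $m/n\to0$. If $\mathcal S$ is real and $n\ge2m-1$, then*

$$\frac{m(m-1)}2\le mn-k^*(n,m,\mathcal S)\le m(m-1).$$

*Proof.* The bounds on $k^*$ follow from Theorems 4 and 7. If $n\ge2m-1$, then $p=m$ and $p(n-p+1)=mn-m(m-1)>mn/2$. Otherwise, $p(n-p+1)=\lfloor(n+1)^2/4\rfloor>n^2/4\ge mn/4$. ∎

**Remark 3 (Consequence for pattern design).** No procedure that always selects fewer than $p(n-p+1)$ links can guarantee a plant-independent factor relative to the non-sparse minimum gain, whatever its running time. This applies, for instance, to thresholding followed by an exact solution of the sparse MGEAP. Since the plants in Theorem 4 form an open set, a genericity assumption does not restore such a guarantee. The result does not limit approximation of the sparse optimum for a *given* pattern. $\square$

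## V. Isolated solutions of the sparse EAP

Suppose that a pattern forces $n_s$ entries of $F$ to vanish. The count behind the necessary condition in [1] suggests a solution set of dimension $(m-1)n-n_s$. One would then expect isolated solutions only when $n_s\ge(m-1)n$. For real feedback, the least number of constraints that can isolate a solution is bounded independently of $n$.

**Corollary 9 (Constraints needed to isolate a solution).** *Let $m\le n$, and let $\mathcal S$ be self-conjugate.*

*(i) There are a controllable plant and a pattern with $n_s=m(m+1)/2$ for which the sparse EAP has an isolated real solution that uses all $mn-n_s$ permitted links.*

*(ii) If $n_s<d$, then no real solution of the sparse EAP is isolated, for any plant and any pattern.*

*Proof.* (i) Take $p=m$ in (2). Let $\bar F_{al}=1$ for $l>a$ and $\bar F_{al}=0$ otherwise, and use $\bar F$ as the pattern. For the controllable plant $(A_0-B_0\bar F,B_0)$, the matrix $\bar F$ is itself a solution. If $F$ is a nearby solution with this pattern, then $\Delta=F-\bar F$ has $\tau(\Delta)=0$ and $\Delta_-=0$. Theorem 3 with $E=0$ gives $\Delta=0$.

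(ii) The subspace in Lemma 6 contains a nonzero matrix that satisfies the $n_s<d$ sparsity constraints. Thus every solution lies on a line of solutions. ∎

For real spectra, the two thresholds in Corollary 9 differ by only $m$. The proof of (i) also applies to output feedback from the last $n-m$ states. It gives an isolated real solution with $m(n-m)$ free gains, which is $\lfloor n^2/4\rfloor$ for $m=\lfloor n/2\rfloor$.

We illustrate the construction with an example that can be checked by hand. Let $n=4$, $m=p=2$ and $\mathcal S=\{1,1,1,1\}$; subtracting $I$ gives the corresponding deadbeat problem. Here $q(x)=(x-1)^4$ and $B_0=[\,e_1\ e_2\,]$. For the pattern in Corollary 9,

$$\Delta=\begin{bmatrix}0&t&u&v\\0&0&w&z\end{bmatrix},\qquad A_0+B_0\Delta=\begin{bmatrix}0&0&-1&-4\\0&t&4+u&15+v\\1&0&-6+w&-20+z\\0&1&4&10\end{bmatrix}.$$

The characteristic polynomial is

$$\big(s^2+(6-w)s+1\big)\big(s^2-(10+t)s+10t-15-v\big)+\big((20-z)s+4\big)\big(4s+4+u-4t\big).$$

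Equating it to $(s-1)^4$ gives four equations in five unknowns. The coefficients of $s^3$, $s^0$ and $s^2$ give, in turn,

$$w=-t,\qquad v=4u-6t,\qquad z=-u-t^2/4.$$

With $\kappa=u-4t$, the remaining equation is

$$\kappa^2+t^2(1+\kappa/4)=0.$$

The complex solutions form a curve, but the only real solution with $\kappa\ge-4$ is $\Delta=0$. Further real solutions exist for every $\kappa<-4$, so the restriction to small $\Delta$ in Theorem 3 is necessary. For these dimensions, Theorem 4 gives plants on which four links place all the poles, while six of the eight links are needed to come within a prescribed factor of the minimum gain.

## VI. Conclusion

We studied how sparse a real pole-placing feedback can be when its gain must stay within a plant-independent factor of the minimum. For $m\le n$ and every self-conjugate spectrum, the worst-case number of links is of order $mn$, compared with the $n$ links that generically suffice for feasibility. For real spectra and $n\ge2m-1$, the number of links that can always be removed lies between $m(m-1)/2$ and $m(m-1)$. The lower bounds hold on open sets of plants, and a quadratic lower bound holds under full actuation.

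We have not closed the factor of two between these bounds, nor determined the best constant for $B=I_n$. Another open problem is the trade-off between gain and sparsity for plants that satisfy an explicit bound on their conditioning.
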